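# Solution Paths for Linearity Detection in Partially Linear Panel Models: Exact Thresholds and the Worst-Case Number of Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Boukai and Shang (2019) detect the linear components of an additive fixed-effects panel model by searching the solution path of a group SCAD estimator. They take this path to consist of $p+1$ of the $2^p$ candidate models. We determine how much reduction the path can guarantee. Suppose the profiled Gram operator has spectrum in $(1-\rho,1+\rho)$, with $\rho$ small enough to make the criterion strictly convex. We find an explicit constant $\theta=\theta(\rho)$ such that, when the group dimensions are unrestricted, $k$ components can be made to enter and leave in any prescribed order if and only if $k<\theta p$. For fixed $\rho$, the largest number of models on a path is $2^{\theta p+O(\log^2p)}$. The constant reaches one at the boundary of convexity, and it equals $\rho^2$ for the lasso and the group lasso. For large fixed $p$, such paths occur with probability approaching one in panels with independent Gaussian errors and a density bound that does not depend on $p$.

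## 1 Introduction

A partially linear panel model requires a decision about which regressors enter linearly. With $p$ regressors there are $2^p$ specifications. Penalized methods make this decision by shrinking the nonlinear part of each component to zero; see Zhang, Cheng and Liu (2011) and Huang, Wei and Ma (2012) for cross-sectional data. For panels with fixed effects, Liu, Boukai and Shang (2019), hereafter LBS, combine a centralized spline basis with the SCAD penalty of Fan and Li (2001). Their Corollary 1 states that the solution path contains the correct specification with probability approaching one. The accompanying discussion counts $p+1$ models on the path, and their tuning-free procedure compares only these. That count is not proved, which raises two questions: (a) when is it correct, and (b) what can replace it otherwise?

Related questions have been studied for the ordinary lasso. Efron et al. (2004) and Duan et al. (2011) give conditions under which its supports are nested. Following work of Gärtner, Jaggi and Maria (2012) on support vector machines, Mairal and Yu (2012) show that its path can have $(3^p+1)/2$ linear segments. Their design has columns of rapidly decreasing length and is badly conditioned. Dragović and Gajić (2024) study normalized designs, and Li and Singer (2018) obtain a polynomial bound after a random perturbation of the design. These results do not answer (a) or (b). The designs of LBS are well conditioned, their penalty is concave, and their paths are curved because each component is a group of growing dimension.

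The purpose of this paper is to answer both questions when the criterion is strictly convex and its Gram operator is within $\rho$ of the identity. A single explicit constant $\theta(\rho)$ governs the answers.

- For every $p$, it gives the exact number of components whose behavior along the path can be prescribed arbitrarily. In particular, all paths are nested if and only if $\theta p\le1$. Above this threshold, one component can enter and leave any number of times if the groups are large enough. This cannot happen for the ordinary lasso.
- It gives the exact exponential growth rate of the worst-case number of models, uniformly in the group dimensions.

We also realize the examples, for large fixed $p$, within the assumptions of LBS. With a sufficiently large density bound that does not depend on $p$, the path can contain a fixed fraction of all $2^p$ models.

Section 2 describes the model, and Section 3 puts the estimator in a canonical form. Section 4 states the results, and Section 5 discusses their practical meaning. Proofs are given in the Appendix.

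**Notation:** We write $[p]=\{1,\ldots,p\}$ and $x_+=\max(x,0)$, applied coordinatewise to vectors. The vector of ones is $\mathbf 1$, and $\mathbf 1_S$ is the indicator vector of $S$. For an operator, $\|\cdot\|$ is the operator norm. The Lebesgue $L^2$ norm is $\|\cdot\|_2$.

## 2 Partially Linear Panel Model with Unknown Structure

We observe
$$
Y_{it}=\sum_{j=1}^pf_{j,0}(Z_{itj})+\alpha_i+\epsilon_{it},\qquad i\in[N],\ t\in[T],\tag{2.1}
$$
where $Z_{it}\in[0,1]^p$, the $\alpha_i$ are fixed effects, and $\int_0^1f_{j,0}=0$. An unknown subset of the $f_{j,0}$ is linear. By a *model* we mean a set of components declared nonlinear.

Let $\Theta_j$ be the space of splines with zero integral, fixed degree at least one, and quasi-uniform knots of mesh $h_j$. Let $\Theta_{j,\sim}$ be the $L^2$-orthogonal complement of $z-1/2$ in $\Theta_j$. Each $f$ in the additive space $\Theta=\Theta_1+\cdots+\Theta_p$ is uniquely a linear function plus $\sum_jf_{j,\sim}$, with $f_{j,\sim}\in\Theta_{j,\sim}$. The fixed effects are removed by the within seminorm
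$$
\|g\|_{NT}^2=\frac1{NT}\sum_{i,t}\Big\{g(Z_{it})-\frac1T\sum_sg(Z_{is})\Big\}^2 .
$$

## 3 Penalized Estimation

### 3.1 Penalized Estimator

The estimator of LBS minimizes
$$
\|Y-f\|_{NT}^2+\sum_{j=1}^pp_{\lambda_{NT}}\big(\|f_{j,\sim}\|_{NT}\big),\qquad f\in\Theta,\tag{3.1}
$$
where $p_\lambda(0)=0$, $p'_\lambda(x)=\min\{\lambda,(\kappa\lambda-x)_+/(\kappa-1)\}$ and $\kappa>2$.

Suppose $\|\cdot\|_{NT}$ is a norm on $\Theta$, and equip each $\Theta_{j,\sim}$ with it. Define the *profiled Gram operator* $\widehat G$ on their direct sum by
$$
\langle b,\widehat Gb\rangle=\min_{\ell\text{ linear}}\Big\|\ell+\sum_jb_j\Big\|_{NT}^2 .
$$
Let $\widetilde b$ collect the nonlinear parts of the unpenalized estimator, and put $\widehat y=\widehat G\widetilde b$.

### 3.2 Canonical Form

Profile out the linear part of (3.1), divide by two, and set $\lambda=\lambda_{NT}/2$. Up to a constant, the result is the case $(G,y)=(\widehat G,\widehat y)$ of
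$$
\frac12\langle b,Gb\rangle-\langle y,b\rangle+\sum_{j=1}^pP_\lambda(\|b_j\|),\qquad P'_\lambda(x)=\min\{\lambda,(c\lambda-\mu x)_+\},\tag{3.2}
$$
where
$$
\mu=\frac1{2(\kappa-1)},\qquad c=1+2\mu .
$$
In a general *problem* $(G,y)$, the operator $G$ is symmetric and each group $b_j$ ranges over a Euclidean space of arbitrary finite dimension. We also allow $(\mu,c)=(0,1)$. This is the group lasso of Yuan and Lin (2006), and it is the ordinary lasso when the groups are one-dimensional.

The function $P_\lambda(x)+\mu x^2/2$ is convex and nondecreasing. Hence (3.2) is strictly convex when $\|G-I\|<1-\mu$. With $s=y-Gb$, its unique minimizer $b(\lambda)$ is then characterized by
$$
s_j=P'_\lambda(\|b_j\|)\frac{b_j}{\|b_j\|}\ \text{ if }b_j\ne0,\qquad \|s_j\|\le\lambda\ \text{ if }b_j=0.\tag{3.3}
$$
The model selected at $\lambda\ge0$ is $\mathcal A(\lambda)=\{j:b_j(\lambda)\neq0\}$.

## 4 Theory of the Solution Path

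For $0<\rho\le1-\mu$, define
$$
r=\frac{\rho}{1-\mu},\qquad \theta=\theta(\rho)=\frac{c^2r^2}{1-r^2+c^2r^2}.\tag{4.1}
$$
The function $\theta$ is increasing, with $\theta\ge\rho^2$ and $\theta(1-\mu)=1$. For the lasso, $\theta=\rho^2$.

### 4.1 Order of the Models

Call a nonempty set $B\subset[p]$ *programmable at level $\rho$* if the following holds. For every finite sequence $S_1,\ldots,S_M$ of subsets of $B$, there are a problem with $\|G-I\|<\rho$ and values $0<\lambda_1<\cdots<\lambda_M$ such that
$$
\mathcal A(\lambda_m)\cap B=S_m,\qquad m\in[M].
$$
The group dimensions may depend on $M$, and other models may occur between the $\lambda_m$.

**Theorem 1.** *Let $0<\rho\le1-\mu$ and let $B\subset[p]$ be nonempty.*

*(a) $B$ is programmable at level $\rho$ if and only if $|B|<\theta p$.*

*(b) $B$ is programmable at level $\rho$ by problems satisfying $b_j(0)=0$ for all $j\in B$ if and only if $|B|<\rho^2p$.*

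Part (b) concerns components that are exactly linear in the unpenalized fit, so that any nonlinearity they show is created by the penalty. Both thresholds are exact for every $p$.

**Corollary 1.** *Let $0<\rho\le1-\mu$, and consider problems with $\|G-I\|<\rho$. If $\theta p\le1$, every path is nested and has at most $p+1$ models. If $\theta p>1$, the number of times one component enters and leaves has no upper bound independent of the group dimensions.*

### 4.2 Number of Models

Let $\mathcal N(p,\rho)$ be the largest number of distinct models on a path, over all problems with $p$ groups and $\|G-I\|<\rho$.

**Theorem 2.** *For $p\ge2$ and $0<\rho<1-\mu$,*
$$
\theta p-1\le\log_2\mathcal N(p,\rho)\le\theta p+C\log p\,\log\frac p{1-r},
$$
*where $C$ depends only on the penalty. The lower bound is achieved with one-dimensional groups, and it also holds at $\rho=1-\mu$.*

The upper bound does not follow from Theorem 1, since different sets of $\theta p$ components could switch on different parts of the path. The proof shows that this freedom contributes at most a factor $p^{O(\log p)}$ for fixed $\rho$.

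**Remark 1.** The lasso supports are unchanged when $G$ is rescaled. Hence, over Gram matrices with condition number below a fixed $\mathcal K>1$, the worst lasso or group lasso path has
$$
2^{\left(\frac{\mathcal K-1}{\mathcal K+1}\right)^2p+O(\log^2p)}
$$
supports. For the ordinary lasso, the same formula counts linear segments; see Remark A.1. Thus the growth rate $3^p$ of Mairal and Yu (2012) is impossible at any fixed condition number.

**Remark 2.** Several ingredients have precedents. Lemma A.1 is related to the model-size bounds of Zhang and Huang (2008) and Zhang (2010). Li and Singer (2018) use Lipschitz continuity to locate coordinates that switch within a short interval. Our examples perturb a design which, for the lasso, lies on the boundary of the irrepresentable condition of Zhao and Yu (2006). The one-dimensional example uses the iterated tent map, as in Telgarsky (2016).

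### 4.3 Short and Large Panels

We return to (2.1) and the SCAD criterion (3.1), with $p$ fixed and $N\to\infty$. The next two assumptions are the design and sieve conditions of LBS, with every mesh tending to zero.

**Assumption 1.** The vectors $(Z_{i1},\ldots,Z_{iT})$ are independent across $i$, and one of the following holds for some $a>1$.

(i) $T\ge2$ is fixed, and their densities lie in $[a^{-1},a]$.

(ii) $T\to\infty$, each $(Z_{it})_t$ is stationary and geometrically strongly mixing uniformly in $i$, and the density of $Z_{i1}$ lies in $[a^{-1},a]$.

**Assumption 2.** $\max_jh_j\to0$ and $\sum_jh_j^{-2}=o(N)$. If $T\to\infty$, then also $\sum_jh_j^{-1}=o(T)$.

**Theorem 3.** *There are constants $k_0$ and $C_1$, depending only on $\kappa$, with the following property. Let $0<\rho\le1-\mu$, and let $B\subset[p]$ satisfy $k_0\le|B|\le p-k_0$ and $|B|<\theta p$. For any $S_1,\ldots,S_M\subset B$, there exist polynomials $f_{j,0}$, values $0<\lambda_1<\cdots<\lambda_M$, and a density $\pi$ on $[0,1]^p$ with*
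$$
(1+C_1\rho)^{-1}\le\pi\le1+C_1\rho,
$$
*for which the following holds.*

*Let the $Z_{it}$ be i.i.d. with density $\pi$, let the errors be i.i.d. standard normal and independent of them, and suppose $T\ge2$ and Assumption 2 holds. Then, with probability approaching one, $\|\widehat G-I\|<\rho$ and (3.1) selects exactly $B^c\cup S_m$ at $\lambda_{NT}=2\lambda_m\sqrt{1-1/T}$, for every $m\in[M]$.*

*If $|B|<\rho^2p$, all $f_{j,0}$ with $j\in B$ can be taken linear.*

These panels satisfy the conditions of LBS on the design, the errors and the regression function. Since the criterion is strictly convex, local minima play no role.

Let $\widehat{\mathcal N}$ be the number of models on the sample path. The next result expresses our bounds through the density constant alone.

**Corollary 2.** *Consider panels satisfying Assumptions 1 and 2, with $p\ge2$. There is a constant $C$, depending only on $\kappa$ and, in case (i), on $T$, such that the following statements hold with probability approaching one.*

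*(a) If $a\le2$, every panel has $\log_2\widehat{\mathcal N}\le C\{(a-1)^2p+\log^2p\}$. Its path is nested if $(a-1)^2p\le1/C$.*

*(b) If $a\le2$ and $(a-1)^2p\ge C$, some panel has $\log_2\widehat{\mathcal N}\ge(a-1)^2p/C$.*

*(c) If $a\ge C$ and $p\ge C$, some panel has $\widehat{\mathcal N}\ge2^p/C$.*

## 5 Practical Implications

The table evaluates (4.1) at the customary value $\kappa=3.7$.

| $\rho$ | $1/5$ | $1/3$ | $1/2$ | $2/3$ | $22/27$ |
|---|---|---|---|---|---|
| $(1+\rho)/(1-\rho)$ | 1.5 | 2 | 3 | 5 | 9.8 |
| $\theta$, SCAD | 0.107 | 0.274 | 0.531 | 0.792 | 1 |
| $\theta$, lasso | 0.040 | 0.111 | 0.250 | 0.444 | 0.664 |

In particular, a strictly convex SCAD problem with condition number below ten can have half of all models on its path. On the positive side, $\|\widehat G-I\|$ can be computed from the regressors. Corollary 1 therefore gives a sufficient condition for the count $p+1$ that can be checked before fitting.

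Our results do not contradict the statement of LBS that the path contains the true model. They are also worst-case results. In our examples the switching components have small fitted nonlinear parts, and we do not quantify the sample size needed in Theorem 3. We do not know whether the term $\log^2p$ in Theorem 2 is necessary.

## References

Dragović, V. and Gajić, B. (2024). Complexity of lasso with normalized data, geometry and combinatorics. arXiv:2407.08058.

Duan, J., Soussen, C., Brie, D., Idier, J. and Wang, Y.-P. (2011). A sufficient condition on monotonic increase of the number of nonzero entry in the optimizer of $\ell_1$ norm penalized least-square problem. arXiv:1104.3792.

Efron, B., Hastie, T., Johnstone, I. and Tibshirani, R. (2004). Least angle regression. *Ann. Statist.* 32, 407–499.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96, 1348–1360.

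Gärtner, B., Jaggi, M. and Maria, C. (2012). An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.* 3, 168–195.

Huang, J., Wei, F. and Ma, S. (2012). Semiparametric regression pursuit. *Statist. Sinica* 22, 1403–1426.

Li, Y. and Singer, Y. (2018). The well tempered lasso. arXiv:1806.03190.

Liu, R., Boukai, B. and Shang, Z. (2019). Statistical inference on partially linear panel model under unobserved linearity. arXiv:1911.08830.

Mairal, J. and Yu, B. (2012). Complexity analysis of the lasso regularization path. *Proc. ICML*. arXiv:1205.0079.

Telgarsky, M. (2016). Benefits of depth in neural networks. *Proc. COLT*.

Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *J. R. Stat. Soc. B* 68, 49–67.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* 38, 894–942.

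Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the lasso selection in high-dimensional linear regression. *Ann. Statist.* 36, 1567–1594.

Zhang, H. H., Cheng, G. and Liu, Y. (2011). Linear or nonlinear? Automatic structure discovery for partially linear models. *J. Amer. Statist. Assoc.* 106, 1099–1112.

Zhao, P. and Yu, B. (2006). On model selection consistency of lasso. *J. Mach. Learn. Res.* 7, 2541–2563.

## Appendix

### A.1 Proof of Theorems 1 and 2 – Upper Bounds

In this subsection $\|G-I\|\le\rho$ with $0<\rho<1-\mu$. Implied constants depend only on the penalty. Put
$$
v(\lambda)=b(\lambda)+s(\lambda)=y+(I-G)b(\lambda),\qquad u_j(\lambda)=\|v_j(\lambda)\|-\lambda .
$$
Solving (3.3) gives $b_j=\Phi(v_j,\lambda)$, where
$$
\Phi=R_1+\frac\mu{1-\mu}(R_3-R_{2\kappa}),\qquad R_\chi(x,\lambda)=(\|x\|-\chi\lambda)_+\frac x{\|x\|}.
$$
Here $R_\chi(0,\lambda)=0$, and $\Phi=R_1$ for the lasso. Thus $j\in\mathcal A(\lambda)$ exactly when $u_j(\lambda)>0$.

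The map $\Phi$ is radial, with radial derivative in $[0,1/(1-\mu)]$. Its derivative in $\lambda$ has norm at most $c/(1-\mu)$. Consequently,
$$
\rho\|\Phi(x',\lambda')-\Phi(x,\lambda)\|\le r\big(\|x'-x\|+c|\lambda'-\lambda|\big),\qquad \rho\|b_j\|\le r(u_j)_+ .\tag{A.1}
$$
Define
$$
L=1+\frac{c\sqrt p}{1-r},\qquad\eta=\frac1{4p},\qquad k_*=\theta p+1,\qquad H=\Big\lceil\frac{C_0p^{3/2}L^2}{1-r}\Big\rceil,
$$
where $C_0$ is a sufficiently large constant.

**Lemma A.1.** *Let $0\le\lambda<\lambda'$ and $t=\lambda'-\lambda$.*

*(i) $\|v(\lambda')-v(\lambda)\|\le(L-1)t$. In particular, each $u_j$ is $L$-Lipschitz.*

*(ii) $|\mathcal A(\lambda')\setminus\mathcal A(\lambda)|<\theta p$. If $\lambda=0$, the bound improves to $\rho^2p$.*

*(iii) At most $k_*$ indices satisfy both $|u_j(\lambda)|\le\eta t$ and $|u_j(\lambda')|\le\eta t$.*

*Proof.* Write $\Delta$ for increments from $\lambda$ to $\lambda'$. Since $\Delta v=(I-G)\Delta b$, (A.1) gives
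$$
\|\Delta v\|\le\rho\|\Delta b\|\le r(\|\Delta v\|+c\sqrt p\,t).
$$
This proves (i). It also shows that the numbers $\Xi_j=\|\Delta v_j\|^2-\rho^2\|\Delta b_j\|^2$ have nonpositive sum. For every $j$,
$$
\Xi_j\ge\min_x\{x^2-r^2(x+ct)^2\}=-\omega t^2,\qquad \omega=\frac{c^2r^2}{1-r^2}=\frac\theta{1-\theta}.\tag{A.2}
$$

For (ii), let $j\in\mathcal A(\lambda')\setminus\mathcal A(\lambda)$ and put $u=u_j(\lambda')>0$. Then $\|\Delta v_j\|\ge t+u$ and $\rho\|\Delta b_j\|\le ru$, so $\Xi_j>t^2$. If there are $n\ge1$ such indices, summing gives $n<(p-n)\omega$, that is, $n<\theta p$.

If $\lambda=0$, then $s(0)=0$ and $\|s_j(\lambda')\|\le t$. Hence $\|\Delta b_j\|\le\|\Delta v_j\|+t$, and the lower bound in (A.2) holds with $\omega$ replaced by $\rho^2/(1-\rho^2)$. This gives $n<\rho^2p$.

For an index in (iii), we have $\|\Delta v_j\|\ge(1-2\eta)t$ and $\rho\|\Delta b_j\|\le2\eta t$. Thus $\Xi_j\ge(1-4\eta)t^2$. The number $n$ of these indices satisfies $n(1-4\eta)\le(p-n)\omega$, and therefore $n\le\theta p+4\eta p=k_*$. ∎

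*Proof of necessity in Theorem 1.* Take $S_1=\emptyset$ and $S_2=B$, and choose $\rho'$ with $\|G-I\|<\rho'<\rho$. Apply Lemma A.1(ii) at level $\rho'$, to the pair $(\lambda_1,\lambda_2)$ for part (a) and to the pair $(0,\lambda_2)$ for part (b). ∎

For a compact interval $J\subset[0,\infty)$, let $\mathcal Z(J)$ be the set of $j$ for which $u_j$ has a zero in $J$. The *critical lengths* at a point $\lambda_0\ge0$ are $\lambda_0$ and the numbers
$$
\big|\|v_j(\lambda_0)\|-\chi\lambda_0\big|,\qquad j\in[p],\ \chi\in\{1,3,2\kappa\}.
$$
For the lasso only $\chi=1$ is used. There are at most $3p+1$ critical lengths. The next lemma rests on the fact that the path is almost straight at scales far from all of them.

**Lemma A.2.** *Let $0<t_1\le t_2$, and suppose $[t_1/H,Ht_2]$ contains no critical length at $\lambda_0$. For $\sigma=\pm1$, the interval $J=\lambda_0+\sigma[t_1,t_2]$ is either disjoint from $[0,\infty)$ or contained in it. In the latter case, $|\mathcal Z(J)|\le k_*$.*

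*Proof.* The first statement holds because $\lambda_0$ is a critical length. Suppose $J\subset[0,\infty)$. For $t\in[t_1,t_2]$, define
$$
D_t(w)_j=\frac{\Phi(v_j(\lambda_0)+tw_j,\lambda_0+\sigma t)-\Phi(v_j(\lambda_0),\lambda_0)}t .
$$
We claim that
$$
\|D_t(w)_j-D_{t_2}(w)_j\|=O(L^2/H)\qquad\text{whenever }\|w_j\|\le L.\tag{A.3}
$$
It suffices to treat the corresponding quotient of each $R_\chi$. Write $x=v_j(\lambda_0)$.

*Case 1: both $\lambda_0$ and $|u_j(\lambda_0)|$ are below $t_1/H$.* Then $\sigma=1$ and $\|x\|+\lambda_0\le3t/H$. Since $R_\chi$ is Lipschitz and positively homogeneous, its quotient is $R_\chi(w_j,1)+O(1/H)$.

*Case 2: otherwise.* Then $\max(\|x\|,\lambda_0)>Ht_2$. Put $\xi=\|x\|-\chi\lambda_0$. If $\xi<-Ht_2$, the quotient vanishes. If not, then $\xi>-t_1/H$, which forces $\|x\|\ge Ht_2/2$. With $\hat x=x/\|x\|$, we then have
$$
\|x+tw_j\|=\|x\|+t\langle\hat x,w_j\rangle+O(tL^2/H),\qquad\frac{x+tw_j}{\|x+tw_j\|}=\hat x+O(L/H).\tag{A.4}
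$$
Two possibilities remain.

- If $|\xi|<t_1/H$, the quotient is $(\langle\hat x,w_j\rangle-\sigma\chi)_+\hat x+O(L^2/H)$.
- If $\xi>Ht_2$, then $R_\chi(z,\lambda)=z-\chi\lambda z/\|z\|$ along the whole segment $(z,\lambda)=(x+tw_j,\lambda_0+\sigma t)$, $0\le t\le t_2$. Since $\chi\lambda\le\|z\|$ there, its second derivative in $t$ is $O(L^2/\|x\|)$. The quotient is therefore within $O(L^2/H)$ of the derivative at $t=0$.

In every case the leading term is free of $t$, which proves (A.3).

Now let $w(t)=\{v(\lambda_0+\sigma t)-v(\lambda_0)\}/t$. It has norm at most $L$ and is a fixed point of $(I-G)D_t$, which is an $r$-contraction by (A.1). Hence
$$
\|w(t)-w(t_2)\|\le\frac{\|D_t(w(t_2))-D_{t_2}(w(t_2))\|}{1-r}=O\Big(\frac1{C_0p}\Big).\tag{A.5}
$$

Let $j\in\mathcal Z(J)$. Lemma A.1(i) gives $|u_j(\lambda_0)|\le Lt_2$. As this is a critical length, it is in fact below $t_1/H$. For all $t\in[t_1,t_2]$, the ratio $u_j(\lambda_0+\sigma t)/t$ is thus within $O(L^2/H)$ of $\|w_j(t)\|-1$ in Case 1, and of $\langle\hat x,w_j(t)\rangle-\sigma$ in Case 2.

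The ratio vanishes for some $t$. By (A.5), its absolute value at $t_2$ is at most $\eta$ when $C_0$ is large. Since also $|u_j(\lambda_0)|\le\eta t_2$, Lemma A.1(iii), applied to $\lambda_0$ and $\lambda_0+\sigma t_2$, completes the proof. ∎

*Proof of the upper bound in Theorem 2.* Choose one value of $\lambda$ for each model on the path, and call this finite set $\Lambda$. We may assume $|\Lambda|\ge2$. Let $\ell_0>0$ be its smallest spacing. We show by induction on $m\ge0$ that, for every compact interval $J$,
$$
|\mathcal Z(J)|\le k_*+2^m\quad\Longrightarrow\quad|\Lambda\cap J|\le2^{k_*+1}H^{3m}.\tag{A.6}
$$
For $m=0$ this holds because every $u_j$ with $j\notin\mathcal Z(J)$ keeps its sign on $J$.

Let $m\ge1$. Call a compact interval $J'\subset J$ *heavy* if $|\mathcal Z(J')|>k_*+2^{m-1}$. Call it *good* if it is not heavy or contains at most one point of $\Lambda$. It suffices to cover $J$ by $H^3$ good intervals, and we may assume that $J$ is heavy. By compactness there is a shortest heavy interval $J_0=[\lambda_0,\lambda_0']$. Put $\ell=\max(\lambda_0'-\lambda_0,\ell_0)$. All sets below are intersected with $J$.

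First, every interval shorter than $\ell$ is good. Thus $\{|\lambda-\lambda_0|\le H\ell\}$ is covered by $3H$ good intervals.

Second, consider a shell $\{t\le|\lambda-\lambda_0|\le2t\}$, where $t=2^iH\ell$ and $i\ge0$. Cut it into $2H$ intervals $J'$ of length at most $t/H$. If $j\in\mathcal Z(J')\cap\mathcal Z(J_0)$, then $|u_j|\le Lt/H\le\eta t$ both at $\lambda_0$ and throughout $J'$. By Lemma A.1(iii), there are at most $k_*$ such indices. Therefore
$$
|\mathcal Z(J')|\le k_*+|\mathcal Z(J)|-|\mathcal Z(J_0)|<k_*+2^{m-1},
$$
and each $J'$ is good.

Third, call a shell critical if $[t/H,2Ht]$ contains a critical length at $\lambda_0$. There are at most $n=(3p+1)(2\log_2H+2)$ critical shells. The other shells that meet $J$ form at most $n+1$ runs of consecutive shells. By Lemma A.2, each run is covered by two good intervals.

Using the second step only for critical shells, we have covered $J$ by at most $3H+2Hn+2(n+1)\le H^3$ good intervals. This proves (A.6). Take $m=\lceil\log_2p\rceil$ and $J\supset\Lambda$. Since $H=O(p^{5/2}(1-r)^{-3})$, the stated bound follows. ∎

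**Remark A.1.** For the ordinary lasso, the proof also bounds the number of sign patterns. This bounds the number of linear segments, because each sign pattern occupies at most one segment (Mairal and Yu, 2012). Replace the $u_j$ by the $2p$ functions $\pm v_j-\lambda$, and use their absolute values at $\lambda_0$, together with $\lambda_0$, as critical lengths. Lemma A.1(iii) still holds, since $|u_j|\le|\pm v_j-\lambda|$ and the two functions for one $j$ sum to $-2\lambda'\le-2t$ at $\lambda'$. The last step of Lemma A.2 follows from (A.5), because the new functions are linear in $(v_j,\lambda)$. The induction is unchanged and ends at $m=\lceil\log_2(2p)\rceil$.

### A.2 Proof of Theorems 1 and 2 – Constructions

Let $k=|B|$, $A=B^c$ and $q=p-k$. Put $(\bar c,\bar\mu)=(c,\mu)$ for Theorem 1(a) and Theorem 2, and $(\bar c,\bar\mu)=(1,0)$ for Theorem 1(b). Define
$$
r_0=\Big(\frac k{k+\bar c^2q}\Big)^{1/2},\qquad\rho_0=(1-\bar\mu)r_0,\qquad\gamma=\rho_0r_0,\qquad g=\frac{1-\bar\mu-\gamma}{\bar cq}.
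$$
In each case, the assumed bound on $k$ is equivalent to $\rho_0<\rho$. Direct calculation gives
$$
g\sqrt{kq}=\rho_0\sqrt{1-r_0^2},\qquad kg/\bar c=\gamma.\tag{A.7}
$$
Let $O_n=(\mathbf 1\mathbf 1^\top-I)/(n-1)$ for $n\ge2$, and $O_1=1$. Then $O_n\mathbf 1=\mathbf 1$ and $\|O_n\|=1$. The base design is
$$
G^0=I+\begin{pmatrix}-\gamma O_q&g\mathbf 1\mathbf 1^\top\\ g\mathbf 1\mathbf 1^\top&\gamma O_k\end{pmatrix}.
$$
By (A.7), $G^0-I$ has eigenvalues $\pm\rho_0$ on the span of $\mathbf 1_A$ and $\mathbf 1_B$. On the orthogonal complement its norm is at most $\gamma$. Hence $\|G^0-I\|=\rho_0$.

Set
$$
\beta^*(\lambda)=\frac{y_0-\bar c\lambda}{1-\bar\mu-\gamma},\qquad\text{so that}\qquad \frac{y_0}{\bar c}-gq\beta^*(\lambda)=\lambda.\tag{A.8}
$$
Choose $y_0$ so that $\beta^*(1)=3$ if $\bar\mu>0$, and $\beta^*(1)=1$ otherwise. There is then $\delta>0$ such that, for $\lambda\in[1,1+\delta]$, we have $\beta^*(\lambda)>0$ and
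$$
P'_\lambda(x)=\bar c\lambda-\bar\mu x\quad\text{for all }x\text{ near }\beta^*(\lambda).\tag{A.9}
$$
When $\bar\mu=0$, this also holds at $\lambda=0$.

Identity (A.8) will keep every component of $B$ on the verge of entering over a whole interval of $\lambda$. Small perturbations then decide which components enter.

**Lemma A.3.** *Suppose $|B|$ satisfies the bound in Theorem 1(a) or 1(b), and let $S_1,\ldots,S_M\subset B$. There are a problem with $\|G-I\|<\rho$ and values $0<\lambda_1<\cdots<\lambda_M$ such that $\mathcal A(\lambda_m)=A\cup S_m$ and $u_j(\lambda_m)\ne0$ for all $j$ and $m$. In case (b), also $b_B(0)=0$.*

*The matrix $G$ can be taken arbitrarily close to $G^0\oplus I$, with the dimensions held fixed. If $k,q\ge2$, its diagonal blocks are identities.*

*Proof.* Fix $\lambda_1<\cdots<\lambda_M$ in $[1,1+\delta]$ and call them nodes. In case (b), add the node $0$. Let $n$ be the number of nodes.

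Give each group in $A$ the coordinates $l=0,\ldots,n$, and each group in $B$ the single coordinate $l=0$. Define the symmetric matrix $G$ as follows, with all other entries zero.

- On the coordinates with $l=0$, it equals $G^0$.
- On the coordinates with a given $l\ge1$, it equals $I+\delta_lO_q$. The $\delta_l$ are distinct, positive and as small as desired.
- Its entry linking $i\in B$ with coordinate $l\ge1$ of any $j\in A$ is $F_{il}/q$. The $k\times n$ matrix $F$ will be chosen below.

Let $y_j=(y_0,\tau,\ldots,\tau)$ for $j\in A$, and $y_i=y_0/\bar c$ for $i\in B$.

*Step 1: the equations on $A$.* At a node $\lambda$, by (A.9), the conditions (3.3) on $A$ read
$$
y_A-G_{AA}b_A-G_{AB}b_B=\Big(\big(\bar c\lambda/\|b_j\|-\bar\mu\big)b_j\Big)_{j\in A}.\tag{A.10}
$$
For $\tau=0$ and $b_B=0$, they are solved by $b_j=(\beta^*(\lambda),0,\ldots,0)$. The Jacobian in $b_A$ of the right side minus the left side is at least $G_{AA}-\bar\mu I$, which is positive definite. Thus (A.10) has a locally unique solution $b_A$, smooth in $(\tau,F,b_B)$ near zero.

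When $b_B=0$, this solution does not depend on $F$. By symmetry, all its groups equal one vector $\beta(\lambda)$, whose coordinates satisfy
$$
\beta_l(\lambda)=\frac{\tau}{1+\delta_l-\bar\mu+\bar c\lambda/\|\beta(\lambda)\|},\qquad l\ge1.
$$
Moreover, $\beta_0$ is even in $\tau$, so $\beta_0(\lambda)=\beta^*(\lambda)+O(\tau^2)$.

The numbers $\bar c\lambda/\beta^*(\lambda)$ are distinct at distinct nodes. Hence, as $\tau\to0$, the $n\times n$ matrix $(\beta_l(\lambda)/\tau)$, indexed by $l\ge1$ and the nodes, converges to a nonsingular Cauchy matrix.

*Step 2: exact ties on $B$.* With $b_B=0$, (A.8) shows that $s_i=\lambda$ is equivalent to
$$
\sum_{l\ge1}F_{il}\beta_l(\lambda)=gq\{\beta^*(\lambda)-\beta_0(\lambda)\}=O(\tau^2).
$$
Impose this for all $i\in B$ and all nodes. By Step 1, the resulting linear system has a unique solution $F^*=O(\tau)$. Fix a small $\tau\ne0$.

*Step 3: breaking the ties.* At the node $\lambda_m$, prescribe
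$$
b_B=\varepsilon\mathbf 1_{S_m},\qquad s_B=\lambda_m\mathbf 1-\varepsilon\mathbf 1_{B\setminus S_m}.
$$
At the node $0$, if present, prescribe $b_B=s_B=0$. With $b_A$ determined by (A.10), the equations $s_B=y_B-G_{BA}b_A-G_{BB}b_B$ at all nodes form a smooth system in $(F,\varepsilon)$. At $\varepsilon=0$, this is the nonsingular linear system of Step 2. The implicit function theorem gives a solution $F$ near $F^*$ for small $\varepsilon>0$.

Since $P'_{\lambda_m}(\varepsilon)=\lambda_m$, all conditions (3.3) now hold, with strict inequality on $B\setminus S_m$ at $\lambda_m$. The $\delta_l$ and $F$ can be made arbitrarily small, so $\|G-I\|<\rho$ and these solutions are the minimizers. Finally, $O_k$ and $O_q$ have zero diagonal when $k,q\ge2$. ∎

Lemma A.3 proves sufficiency in Theorem 1. Corollary 1 follows from Lemma A.1(ii) and from Theorem 1(a) with $|B|=1$.

*Proof of the lower bound in Theorem 2.* Let $k=\lceil\theta p\rceil-1$, which we may assume positive. We construct a path with $2^k$ models and one-dimensional groups.

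For $\lambda\in[1,1+\delta]$, put $z_1=2(\lambda-1)/\delta-1$ and
$$
z_{j+1}=2|z_j|-1=4(z_j)_+-2z_j-1,\qquad j<k.
$$
Every strict sign pattern of $z$ occurs for some $\lambda$. To see this, choose $z_k=\pm1/2$ and work backwards with $z_j=\pm(1+z_{j+1})/2$. Unrolling the recursion gives
$$
z=e^0+\lambda d^0+Wz_+,\tag{A.11}
$$
with fixed vectors $e^0,d^0$ and a strictly lower triangular matrix $W$.

Let $D=\operatorname{diag}(\tau,\ldots,\tau^k)$ with $\tau>0$, and put
$$
e=De^0,\qquad d=Dd^0,\qquad E=DWD^{-1}+D^{-1}W^\top D.
$$
All three are $O(\tau)$, and $E$ is symmetric. Consider the equation
$$
\zeta=e+\lambda d+E\zeta_+.\tag{A.12}
$$
Substituting $\zeta=Dz$ turns it into (A.11) with $W$ replaced by $W+D^{-2}W^\top D^2=W+O(\tau^2)$. On each orthant, (A.11) is a linear system with a unit triangular matrix, so a solution with strict signs survives this perturbation. Thus, for small $\tau$, (A.12) has solutions $\zeta=O(\tau)$ with all $2^k$ strict sign patterns, at suitable values of $\lambda$.

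With $\tilde d=\mathbf 1+d$, define
$$
G=\begin{pmatrix}(1-\gamma)I&g\mathbf 1\tilde d^\top\\ g\tilde d\mathbf 1^\top&I-E+(g/c)\tilde d\tilde d^\top\end{pmatrix},\qquad y=\begin{pmatrix}y_0\mathbf 1\\(y_0/c)\tilde d+e\end{pmatrix}.
$$
By (A.7), $\|G-I\|=\rho_0+O(\tau)<\rho$. For each of the solutions above, take
$$
b_B=\zeta_+,\qquad b_A=\big\{\beta^*(\lambda)-\tilde d^\top\zeta_+/(cq)\big\}\mathbf 1 .
$$
Substitution gives $s_A=c\lambda\mathbf 1-\mu b_A$ and
$$
s_B=\lambda\mathbf 1+e+\lambda d-(I-E)\zeta_+=\lambda\mathbf 1+\zeta-\zeta_+ .
$$
By (A.9), conditions (3.3) hold for small $\tau$. The path therefore contains $A\cup S$ for every $S\subset B$. ∎

### A.3 Proof of Theorem 3 and Corollary 2

Write $\varpi=1-1/T$ and $K=\sum_jh_j^{-1}$.

**Lemma A.4.** *Under Assumptions 1 and 2,*
$$
\sup_{g\in\Theta,\ \|g\|_2=1}\big|\|g\|_{NT}^2-\mathbb E\|g\|_{NT}^2\big|=o_P(1),\qquad\|\widehat G-I\|\le a^2-1+o_P(1).
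$$

*Proof.* Equivalence of norms for polynomials on each knot interval gives $\|g\|_\infty^2\le CK\|g\|_2^2$ on $\Theta$. In an $L^2$-orthonormal basis, the within Gram matrix of one individual is therefore positive semidefinite with trace at most $CK$. Its Frobenius norm obeys the same bound. By independence, the average of these matrices has mean squared Frobenius deviation $O(K^2/N)=o(1)$. This proves the first statement.

In case (i), comparison with the uniform density shows that $\mathbb E\|g\|_{NT}^2/(\varpi\|g\|_2^2)$ lies in $[a^{-1},a]$. In case (ii),
$$
\mathbb E\|g\|_{NT}^2=\frac1N\sum_i\Big[\operatorname{Var}g(Z_{i1})-\operatorname{Var}\Big\{\frac1T\sum_tg(Z_{it})\Big\}\Big].
$$
The first variance lies between $a^{-1}\|g\|_2^2$ and $a\|g\|_2^2$. The covariance inequality for bounded mixing variables bounds the second by $C\|g\|_\infty^2/T=o(1)\|g\|_2^2$. Hence the same bounds on the ratio hold up to $o(1)$.

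The linear part and the $p$ nonlinear parts are mutually orthogonal in $L^2$. Thus both $\langle b,\widehat Gb\rangle$ and $\sum_j\|b_j\|_{NT}^2$ lie between $a^{-1}-o_P(1)$ and $a+o_P(1)$ times $\varpi\sum_j\|b_j\|_2^2$. Taking their ratio proves the second statement. ∎

**Lemma A.5.** *For SCAD there are $k_0\ge2$ and $a_0>1$, depending only on $\kappa$, such that the following holds for $k,q\ge k_0$. There is an even density $Q$ with respect to the uniform law on $\{\pm1\}^p$ whose correlation matrix is $G^0$, and which satisfies $1/a'\le Q\le a'$ with $a'=1+r(a_0-1)$.*

*Proof.* Let $X\sim N(0,I_2)$. Consider continuous even functions $\psi$ that are bounded above and away from zero and satisfy $\mathbb E\psi(X)=1$. Every positive definite $\Sigma$ is a limit of matrices $\mathbb E\{\psi(X)XX^\top\}$. Indeed, one may truncate the likelihood ratio of $N(0,\Sigma)$ above and below and renormalize.

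Since $\mu>0$, the compact set $\mathcal C=\{\Sigma:\|\Sigma-I_2\|\le1-\mu\}$ of symmetric matrices lies inside the positive definite cone. It therefore lies in the interior of the convex hull of the moment matrices of finitely many such $\psi$.

For uniform signs $\xi_j$, replace $X$ by
$$
X'=\Big(q^{-1/2}\sum_{j\in A}\xi_j,\ k^{-1/2}\sum_{j\in B}\xi_j\Big),
$$
and renormalize these finitely many functions. By the central limit theorem and boundedness of fourth moments, their moment matrices converge to the Gaussian ones as $\min(k,q)\to\infty$. Hence, for $k,q\ge k_0$, every $\Sigma\in\mathcal C$ is the second moment matrix of $X'$ under an even density $Q_0(X')$ with values in $[1/a_0,a_0]$.

Let $\Sigma_0$ have diagonal entries $1-\gamma$ and $1+\gamma$, and off-diagonal entry $g\sqrt{kq}$. Since $\|\Sigma_0-I_2\|=\rho_0<\rho$, we may choose $Q_0$ for the matrix $I_2+(\Sigma_0-I_2)/r\in\mathcal C$. Under $Q=1-r+rQ_0$, the second moment matrix of $X'$ is $\Sigma_0$. Exchangeability within $A$ and within $B$ then identifies the correlation matrix as $G^0$. The bounds on $Q$ follow from $1-r+r/a_0\ge1/(1-r+ra_0)$. ∎

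*Proof of Theorem 3.* Take $(G,y)$ and the $\lambda_m$ from Lemma A.3, using case (b) for the last assertion of the theorem. Put $\Gamma=G-G^0\oplus I$.

*The panel.* The Walsh functions $\phi_l(z)=\operatorname{sgn}\cos(2^{l+1}\pi z)$, $l\ge0$, are bounded and orthonormal. They have mean zero and are symmetric about $1/2$, so they are orthogonal to all linear functions. Define the density
$$
\pi(z)=Q\big(\phi_0(z_1),\ldots,\phi_0(z_p)\big)+\sum_{j<j'}\sum_{l,l'}\Gamma_{jl,j'l'}\phi_l(z_j)\phi_{l'}(z_{j'}).
$$
For sufficiently small $\Gamma$, it satisfies the stated bounds with $C_1=a_0/(1-\mu)$. Its univariate marginals are uniform, and its bivariate marginals are $1+\sum_{l,l'}G_{jl,j'l'}\phi_l(z_j)\phi_{l'}(z_{j'})$. Hence, for centered linear $\ell$ and $b_j\in\Theta_{j,\sim}$,
$$
\frac1\varpi\mathbb E\Big\|\ell+\sum_jb_j\Big\|_{NT}^2=\|\ell\|_2^2+\sum_j\|b_j\|_2^2+\sum_{j\ne j'}\sum_{l,l'}G_{jl,j'l'}\langle b_j,\phi_l\rangle_2\langle b_{j'},\phi_{l'}\rangle_2 .\tag{A.13}
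$$

Let $f_{j,0}$ be a polynomial that is orthogonal to $1$ and $z$ and is within $\varepsilon'$ of $\sum_lb_{jl}(0)\phi_l$ in $L^2$. Take $f_{j,0}=0$ when $b_j(0)=0$. Centered linear terms may be added without changing the selected models.

*A comparison problem.* The $L^2$ projection of $\phi_l$ on $\Theta_{j,\sim}$ converges to $\phi_l$, because $h_j\to0$. Orthonormalize these finitely many projections within each group, in the empirical inner product. By Lemma A.4 and (A.13), the resulting functions $e_{jl}$ satisfy $\|\sqrt\varpi\,e_{jl}-\phi_l\|_2=o_P(1)$.

Let $G^\sharp$ act as $G$ on the span of the $e_{jl}$, and as the identity on its orthogonal complement. Let $y_j^\sharp=\sqrt\varpi\sum_ly_{jl}e_{jl}$. By (3.3) and homogeneity, this problem has
$$
u_j^\sharp(\sqrt\varpi\lambda_m)=\sqrt\varpi\,u_j(\lambda_m).\tag{A.14}
$$
Lemma A.4 and (A.13) give $\|\widehat G-G^\sharp\|=o_P(1)$. In particular, $\|\widehat G-I\|\to\|G-I\|<\rho$ in probability.

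Choose $f_*\in\Theta$ with $\|f_*-f_0\|_\infty\to0$, where $f_0=\sum_jf_{j,0}$. The unpenalized estimator $\widetilde f$ is an orthogonal projection, so
$$
\|\widetilde f-f_*\|_{NT}\le\|f_*-f_0\|_\infty+O_P\big(\sqrt{K/(NT)}\big)=o_P(1).
$$
By the norm equivalence in Lemma A.4, $\|\widetilde b_j-f_{j,0}\|_2=o_P(1)$ for each $j$. Consequently, $\|\widehat y-y^\sharp\|\le2\sqrt p\,\varepsilon'+o_P(1)$.

*Stability.* Both problems satisfy $v=y+(I-G)\Phi(v,\lambda)$, with $\Phi$ applied groupwise. By (A.1), at $\lambda=\sqrt\varpi\lambda_m$,
$$
\|\widehat v-v^\sharp\|\le\frac{\|\widehat y-y^\sharp\|+\|\widehat G-G^\sharp\|\,\|b^\sharp(\lambda)\|}{1-\|\widehat G-I\|/(1-\mu)}\le C'\varepsilon'+o_P(1),
$$
where $C'$ does not depend on $\varepsilon'$. The finitely many numbers in (A.14) are bounded away from zero, since $\varpi\ge1/2$. For a small fixed $\varepsilon'$, their signs are therefore preserved with probability approaching one. The selected model at $\lambda_{NT}=2\sqrt\varpi\lambda_m$ is then $A\cup S_m$. ∎

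*Proof of Corollary 2.* For (a), put $\rho=2(a^2-1)$. If $\rho\le(1-\mu)/2$, then $r\le1/2$ and $\theta=O((a-1)^2)$. Lemma A.4, Theorem 2 and Corollary 1 give both claims. Otherwise $a-1$ is bounded below. For large $C$, the first claim then follows from $\widehat{\mathcal N}\le2^p$ and the second is vacuous.

For (b) and (c), apply Theorem 3 with $S_1,\ldots,S_M$ listing all subsets of $B$. The resulting panel satisfies Assumption 1 with constant $(1+C_1\rho)^T$ in case (i), and $1+C_1\rho$ in case (ii). For (b), take $\rho$ to be a sufficiently small constant multiple of $a-1$, and $|B|=\lceil\rho^2p\rceil-1$. For (c), take $\rho=1-\mu$ and $|B|=p-k_0$. ∎
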